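\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sign}{sign}
\begin{document}

\title{\textbf{Which Continuous Odd Laws of the Summed Errors Track a Formation under Switching Undirected Graphs?\\ A Sector Criterion up to Gain}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed formation tracking of manipulators is often designed by combining inverse dynamics with a nonlinear function $f(y,z)$ of the summed position and velocity errors. This paper determines, up to a scalar gain, all continuous odd functions $f$ that achieve global asymptotic tracking for every team size and every switching among finitely many weighted undirected graphs. Each manipulator is assumed to know the leader's acceleration and to be linked to the leader with weight at least one. The criterion is $(y+bz)f(y,z)\le -c\,b^{-2}(y+bz)^2$ for some $b>0$. It is necessary with an absolute constant $c>0$ and sufficient with any $c>2$. Consequently, no such law gives finite-time tracking on all these networks, no bounded one gives asymptotic tracking on all of them, and the supremum of the exponential rates that a gain can guarantee is $1/b$. The finite-time law of Ge, Guan, Yang, Li and Wang is shown to fail under switching with five manipulators. For its pure power form, one finite set of graphs, depending only on the exponent, defeats all gains and all dwell times.

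\medskip
\noindent\textbf{Keywords:} formation tracking, multiple manipulators, switching graphs, finite-time stability, sector condition.
\end{abstract}

\section{Introduction}

A team of robots that changes its formation should settle before the next change is requested, which makes finite-time control attractive. For single integrators, fractional powers of the disagreement give finite-time consensus \cite{WX}. One power of the summed error suffices, with any positive gain, even if the graph switches among connected graphs \cite{GG}. For double integrators, the usual designs rest on weighted homogeneity \cite{BB,WH}.

Ge, Guan, Yang, Li and Wang \cite{Ge} applied this approach to manipulators with a dynamic leader. After inverse dynamics and estimation of the leader's acceleration, each manipulator applies
\begin{equation}\label{ge}
f(y,z)=-\varphi(\sig(y)^{\alpha_1})-\psi(\sig(z)^{\alpha_2}),\qquad 0<\alpha_1<1,\quad \alpha_2=\frac{2\alpha_1}{1+\alpha_1},
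\end{equation}
to its summed position error $y$ and summed velocity error $z$. Here $\sig(y)^\alpha=|y|^\alpha\sign(y)$, and the odd shaping functions $\varphi,\psi$ may be linear or saturating. Their main theorem concerns a fixed undirected graph. Their Corollary~2, whose proof is omitted, asserts that the law also works under switching graphs whenever the leader is reachable, with no condition linking the gains to the network. This leads to the question of how far the freedom in $f$ really extends.

Linear laws under switching graphs have been analysed by Lyapunov methods \cite{HGCH,GZC}. Homogeneity and invariance arguments have been applied to switching networks \cite{SZ}. Recent finite-time results treat homogeneous chains on fixed graphs \cite{AL} and switched linear plants under homogeneous feedback \cite{LPE}. These works give sufficient conditions for particular designs. The closest negative result that we know is the scale fragility of \cite{TBS}: linear consensus with fixed gains loses stability on certain growing families of fixed graphs. It requires directed graphs or agents of order at least three. We know of no earlier classification of the nonlinear second-order laws that tolerate switching undirected graphs.

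This paper gives such a classification for continuous odd laws. We work in a favourable setting, where every manipulator knows the leader's acceleration and always has a link of weight at least one to the leader. The contributions are as follows.
i) A sector inequality around a straight line is shown to be necessary and, up to an absolute factor in the gain, sufficient for asymptotic tracking on all such networks. No homogeneity, monotonicity or smoothness is assumed.
ii) The best rate attainable on all these networks by raising the gain is found exactly, and it is exponential. Finite-time laws and bounded laws are excluded. If the leader weights may be arbitrarily small, no continuous odd law works on all networks.
iii) Corollary~2 of \cite{Ge} is disproved for all componentwise shaping functions allowed there. The examples use five manipulators and integer weights, or more manipulators and weights in $\{0,1\}$.

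Section 2 gives the model and three lemmas. Section 3 proves the criterion and its consequences. Section 4 contains the examples for (\ref{ge}), and Section 5 concludes.

\section{Preliminaries}

\subsection{System formulation}

Manipulator $i\in\mathcal V=\{1,\dots,n\}$ obeys
\[
\mathcal H_i(q_i)\ddot q_i+\mathcal C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i ,
\]
with a positive definite inertia matrix $\mathcal H_i$. The leader has position $q_0$, and the desired formation has offsets $\eta_i$ with $\sum_i\eta_i=0$. Put $x_i=q_i-\eta_i-q_0$, $v_i=\dot x_i$ and $Z_i=(x_i,v_i)$. The stacked error $Z$ vanishes exactly when the formation is attained, its centroid is at the leader and all velocities equal the leader's.

A graph $G$ consists of edge weights $w_{ij}\ge0$ and leader weights, or \emph{pins}, $p_i\ge0$. The summed error of node $i$ is
\[
Y_i=p_iZ_i+\sum_{j}w_{ij}(Z_i-Z_j).
\]
A \emph{law} is a continuous function $f:\mathbb R^2\to\mathbb R$ with $f(-Y)=-f(Y)$. It acts on each joint coordinate separately, through the torque
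\[
\tau_i=\mathcal H_i(q_i)\big(a_i+f(Y_i)\big)+\mathcal C_i(q_i,\dot q_i)\dot q_i+g_i(q_i),
\]
where $a_i$ is an estimate of $\ddot q_0$. A \emph{network} is a piecewise constant signal $G(t)$ that takes finitely many values and has a positive dwell time. We use two assumptions.

\medskip
\noindent\textbf{A1)} \emph{Every graph is undirected, $w_{ij}=w_{ji}$, and has $p_i\ge1$ for all $i$.}

\noindent\textbf{A2)} \emph{The estimates are exact: $a_i=\ddot q_0$ for all $i$.}
\medskip

\noindent Graphs and networks that satisfy A1 are called \emph{admissible}. Under A2 the coordinates decouple. We may therefore take $x_i,v_i\in\mathbb R$, and the closed loop is
\begin{equation}\label{loop}
\dot x=v,\qquad \dot v=F^{G(t)}(Z),\qquad F^G(Z)=\big(f(Y_1),\dots,f(Y_n)\big)^T .
\end{equation}
Solutions exist locally but need not be unique. The norm $\|\cdot\|$ is Euclidean, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.

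\begin{remark}
Assumption A1 implies the reachability assumption of \cite{Ge}. If the leader is at rest and $a_i(0)=0$, the sliding-mode estimator of \cite{Ge} stays at zero and A2 holds. Hence the counterexamples below apply to the complete controller of that paper. They do not require the formation to change.
\end{remark}

\subsection{Problem statement}

A law is \textbf{universal} if, for every $n$ and every admissible network, every maximal solution of (\ref{loop}) exists for all $t\ge0$ and tends to zero. No rate and no uniformity are required. The objective is to find the universal laws and their best convergence rate.

We often change units. If $x(t)$ solves (\ref{loop}) and $\rho,\omega>0$, then $x(t/\omega)/\rho$ solves it for the network $G(t/\omega)$ and the law
\begin{equation}\label{scale}
f_{\rho,\omega}(y,z)=\frac{f(\rho y,\rho\omega z)}{\rho\omega^2}.
\end{equation}
Thus $f$ is universal if and only if $f_{\rho,\omega}$ is.

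\subsection{Sustained oscillations}

For a set $\mathcal S$ of graphs on $\mathcal V$, let $\mathcal A(Z)$ be the closed convex hull of $\{F^G(Z):G\in\mathcal S\}$. Unless stated otherwise, $\mathcal S$ consists of all admissible graphs. The first lemma turns a periodic motion of the convexified system into a true solution. Its proof is a version of extremal aiming \cite{KS}.

\begin{lemma}\label{track}
Let $x^*:\mathbb R\to\mathbb R^n$ be periodic and $C^1$, and put $Z^*=(x^*,\dot x^*)$. Split a period into finitely many closed intervals $J$ of positive length, on each of which $a^*=\ddot x^*$ extends continuously. To each $J$ assign a set of \emph{steered} nodes, so that every node is steered on some interval. Suppose that, for some $\delta>0$,
\begin{equation}\label{hull}
a^*(t)+u\in\mathcal A(Z)
\end{equation}
whenever $t\in J$, $\|Z-Z^*(t)\|\le\delta$, $\|u\|\le\delta$, and $u$ is supported on the nodes steered on $J$. Then for every $\epsilon>0$ there are a network with values in $\mathcal S$ and a solution with $\|Z(t)-Z^*(t)\|\le\epsilon$ for all $t\ge0$.
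\end{lemma}

\begin{proof}
Write $E=Z-Z^*=(\xi,\dot\xi)$. Consider first $\ddot\xi=u$, where $u_i=-k^2\xi_i-2k\dot\xi_i$ while $i$ is steered and $u_i=0$ otherwise. Write this as $u=K(t)E$ and $\dot E=A(t)E$. The transition matrix of a node over a steered interval of length $\ell$ is
\[
e^{-k\ell}\begin{pmatrix}1+k\ell&\ell\\-k^2\ell&1-k\ell\end{pmatrix},
\]
which tends to zero as $k\to\infty$. Over an unsteered interval it does not depend on $k$. So we can fix $k$ such that this periodic system is exponentially stable. Let $\Phi$ be its transition matrix, and let $Q(t)=\int_t^\infty\Phi(t',t)^T\Phi(t',t)\,dt'$. Then $Q$ is continuous, periodic and positive definite, and $\dot Q+A^TQ+QA=-I$ inside each $J$.

Put $W=E^TQE$. Fix $W_0>0$ such that $W\le W_0$ implies $\|E\|\le\min(\delta,\epsilon)$ and $\|KE\|\le\delta$. Along (\ref{loop}) with graph $G$, and with $B=(0\;\;I)^T$,
\[
\dot W=D^G(t,E):=-\|E\|^2+2E^TQB\big(F^G(Z^*+E)-a^*-KE\big).
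\]
By (\ref{hull}), $\inf_{G\in\mathcal S}D^G\le-\|E\|^2<0$ on each compact set
\[
\Omega_J=\{(t,E):t\in J,\ W_0/2\le W\le W_0\}.
\]
Each $D^G$ is continuous for $t\in J$. Hence there are a finite set $\mathcal S_0\subseteq\mathcal S$ and $\nu>0$ with $\min_{G\in\mathcal S_0}D^G\le-\nu$ on every $\Omega_J$.

Divide each $J$ into finitely many steps, repeat this division periodically, and start at $E=0$. At the beginning of a step, choose a minimizing graph in $\mathcal S_0$ and hold it during the step. On $\{W\le2W_0\}$ the speed $\|\dot E\|$ is bounded, and the finitely many $D^G$ are uniformly continuous for $t\in J$. Therefore, if the steps are short enough, $W$ decreases throughout a step that starts in $\Omega_J$, and $W$ cannot rise from below $W_0/2$ to $W_0$ in one step. This holds whichever solution is followed. Thus $W\le W_0$ for all time.
\end{proof}

Define the open cone
\[
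\mathcal K=\{Y\in\mathbb R^2: f(wY)>0\text{ for some }w>0\}.
\]
The \emph{transfer digraph} of a state $Z$ has nodes $0,1,\dots,n$, where $Z_0=0$ represents the leader. It has an arc $j\to i$ when $Z_i-Z_j\in\mathcal K$.

\begin{lemma}\label{rot}
Let $Z^*(t)$ be a nonzero solution of $\ddot x=-\omega^2x$, $\omega>0$, whose transfer digraph is strongly connected for all $t$. For every small $\rho>0$ there is a finite set $\mathcal S$ of admissible graphs, with integer weights and pins, such that Lemma \ref{track} applies to the orbit $\rho Z^*$ for each law $\mu f$ with $\mu\ge1$.
\end{lemma}

\begin{proof}
Put $e_0=0$ and $H_{ijw}(t)=f\big(w(Z_i^*(t)-Z_j^*(t))\big)(e_i-e_j)$. Let $\pi\in\mathbb R^n$ be a unit vector and let $\pi_0=0$. Strong connectivity gives an arc $j\to i$ with $\pi_i>\pi_j$. So $\pi^TH_{ijw}(t)>0$ for some $w>0$. By compactness, there are finitely many triples $(i,j,w)$ and $\nu>0$ such that $\max\pi^TH_{ijw}(t)\ge4\nu$ for all $t$ and $\pi$.

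For each triple, take the graph with no edges and all pins one, and add $\lceil w/\rho\rceil$ to the weight between $i$ and $j$. If one of them is $0$, this weight is a pin. Let $\mathcal S$ consist of these graphs. Since $f$ is continuous and odd, $F^G(\rho Z^*(t))\to H_{ijw}(t)$ uniformly in $t$ as $\rho\to0$.

For small $\rho$ we therefore have $\|\rho\ddot x^*\|\le\nu$, and $\max_{G\in\mathcal S}\pi^TF^G(Z)\ge2\nu$ for all unit $\pi$ and all $Z$ near the orbit $\rho Z^*$. Then $\mathcal A(Z)$ contains the ball of radius $2\nu$ about zero, and the same is true for $\mu f$ with $\mu\ge1$. Thus (\ref{hull}) holds with all nodes steered.
\end{proof}

The last lemma shows that some nodes can screen all the others from the pull of the leader.

\begin{lemma}\label{screen}
Let $s$ be a linear form on $\mathbb R^2$ with $f=0$ on $\ker s$, and write $s_i=s(Z_i)$. Split the nodes with $s_i>0$ into \emph{active} and \emph{passive} nodes. Suppose that an active node $o$ has $s_o>s_j$ for all passive $j$, and put
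\[
R_o=Z_o+\sum_{j\ \mathrm{passive}}\frac{s_j}{s_o-s_j}(Z_o-Z_j),\qquad R_i=Z_i\quad(i\ne o).
\]
For active $i$ and passive $j$ let $c_{ij}\ge0$, with $c_{ij}=0$ unless $s_i>s_j$. Then there is an admissible graph on these nodes in which $f(Y_j)=0$ for every passive $j$, and
\[
Y_i=R_i+\sum_jc_{ij}(Z_i-Z_j)\quad\text{for every active }i.
\]
\end{lemma}

\begin{proof}
Use only edges between an active and a passive node. Set $w_{oj}=c_{oj}+s_j/(s_o-s_j)$, and $w_{ij}=c_{ij}$ for $i\ne o$. Give the active nodes pin one, and give a passive node the pin $p_j=\sum_iw_{ij}(s_i-s_j)/s_j\ge1$. Then $s(Y_j)=0$, and the formula for $Y_i$ is immediate.
\end{proof}

By oddness, the same construction applies to the nodes with $s_i<0$. A node with $s_i=0$ is given pin one and no edges, so it has zero acceleration. We always use the disjoint union of these three graphs.

\section{Formation tracking under switching graphs}

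The criterion is the sector inequality
\begin{equation}\label{sector}
(y+bz)\,f(y,z)\le-\frac{c}{b^2}\,(y+bz)^2\qquad\text{for all }(y,z)\in\mathbb R^2 .
\end{equation}
For $b,c>0$ it forces the zero set of $f$ to be the line $y+bz=0$, so $b$ is determined by $f$.

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ such that the following holds for every continuous odd $f$ under Assumptions A1 and A2.

(a) If $f$ is universal, then (\ref{sector}) holds with $c=c_0$ and some $b>0$.

(b) If (\ref{sector}) holds with $b>0$ and $c>2$, then $f$ is universal. More precisely, let $0<\lambda<1$ satisfy $c\ge1+\lambda+1/(1-\lambda)$, and put
\[
V=\max_i\max\{(1-\lambda)|x_i|,\ |x_i+bv_i|\}.
\]
Then $V(t)\le e^{-\lambda t/b}V(0)$. This part does not need $w_{ij}=w_{ji}$.
\end{theorem}

\begin{proof}
The proof has four steps. In the first three, $f$ is universal. Step 1 finds a line that separates the signs of $f$. Step 2 bounds $|f|$ from below near the position axis. Step 3 extends this bound to the plane, and Step 4 proves (b).

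\medskip\noindent\emph{Step 1: there is $b\in\mathbb R$ with $(y+bz)f(y,z)\le0$ everywhere.}

Suppose that no nonzero linear form $s$ satisfies $sf\le0$. By oddness, $\mathcal K$ then meets every open half-plane whose boundary passes through zero. Hence every nonzero vector is a finite sum of elements of $\mathcal K$.

Let $\mathbb D$ be the closed unit disc. Any $a,a'\in\mathbb D$ are joined by a polygonal path in $\mathbb D$ whose steps lie in $\mathcal K$. Indeed, the half-plane property provides a short first step from $a$ into the open disc, and a short last step from the open disc to $a'$. To join the two interior points, write their difference as a sum of elements of $\mathcal K$, divide these elements by a large integer $N$, and repeat them $N$ times.

Since $\mathcal K$ is open, the steps remain in $\mathcal K$ if each vertex moves by less than some $\epsilon(a,a')>0$. Cover $\mathbb D\times\mathbb D$ by finitely many of the corresponding neighbourhoods of pairs $(a,a')$, and let $\epsilon_0>0$ be smaller than all their radii. Then every finite $\epsilon_0$-dense subset of $\mathbb D$ that contains zero has a strongly connected transfer digraph. The flow of $\ddot x=-x$ rotates such a set and keeps it $\epsilon_0$-dense. Lemmas \ref{rot} and \ref{track} now give a solution that stays away from zero, a contradiction.

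So $sf\le0$ for some $s\ne0$, and $f=0$ on $\ker s$ by continuity. Next consider one node with pin one. A zero of $f(y,0)$ with $y>0$ would be an equilibrium. If $f(y,0)>0$ for all $y>0$, a solution from $(1,1)$ keeps $v>0$ and does not tend to zero. Thus
\begin{equation}\label{axis}
f(y,0)<0\qquad(y>0).
\end{equation}
It follows that $s(1,0)>0$, and we normalize $s(y,z)=y+bz$. The change of units (\ref{scale}) replaces $b$ by $b\omega$.

\medskip\noindent\emph{Step 2: a lower bound near the position axis.}

For $y>0$ let $m(y,r)=\min_{|z|\le ry}|f(y,z)|$. We claim that, for a small absolute constant $0<\gamma\le1/100$,
\begin{equation}\label{claim}
m(y,r)>\gamma r\omega y\qquad\text{whenever }\omega>0,\quad |b|\omega\le\gamma,\quad 0<r\le\gamma\omega .
\end{equation}
For fixed $y$ and $\omega$, the inequality holds for small $r$ by (\ref{axis}). If the claim fails, continuity therefore gives an allowed $r$ for which equality holds. Apply (\ref{scale}) with this $\omega$ and $\rho=\gamma ry/\omega$. In the new units $|b|\le\gamma$, and the segment over which the minimum is taken becomes
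\[
\Sigma=\{\bar y\}\times[-1/\gamma,1/\gamma],\qquad \bar y=\frac{\omega}{\gamma r}\ge\gamma^{-2}.
\]
Since $s>0$ on $\Sigma$, we have $f\le-1$ on $\Sigma$, and $f(Y^*)=-1$ at some $Y^*\in\Sigma$.

Consider the periodic scalar motion $X(t)$ that crosses zero with speed one and whose acceleration towards zero is
\[
0\ \text{ for }|X|<1,\qquad \tfrac12\ \text{ for }1<|X|<\tfrac32,\qquad 1\ \text{ for }|X|>\tfrac32 .
\]
Call these the inner, middle and outer zones. The motion turns at $|X|=7/4$, and its speed in the outer zone is at most $1/\sqrt2$. Let $x^*$ consist of $n$ copies, equally spaced in phase. Choose an even absolute constant $n$ so large that at every time there are
\begin{itemize}
\item a node $o$ with $x_o^*\ge1.7$;
\item nodes $j_+,j_-$ with $x^*_{j_\pm}\in[1/4,1/2]$ and $v^*_{j_\pm}=\pm1$.
\end{itemize}
Since $n$ is even, the reference configuration is symmetric about zero. Split the period at the times when some node changes zone, and steer the nodes in the middle zone.

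Let $\delta=1/\bar y$ and $\|Z-Z^*(t)\|\le\delta$. Then $|s_i-x_i^*|\le3\gamma$ for all $i$. Choose any subset $S$ of the middle nodes on the positive side. In Lemma \ref{screen}, let the active nodes be those of $S$ together with the outer nodes on the positive side. Every passive node has $x_j^*\le3/2$, so $s_o-s_j\ge1/10$. Hence $\|R_i\|\le C$ for an absolute constant $C$ that does not depend on $\gamma$. The nodes $j_\pm$ are passive, and $s_i>s_{j_\pm}$ for every active $i$. We use only the coefficients $c_{ij_\pm}$.

If $i$ is an outer node, both vectors $Z_i-Z_{j_\pm}$ have first coordinate in $[0.9,1.6]$. One has second coordinate at most $-1/4$ and the other at least $1/4$. Their nonnegative combinations therefore include every $(y,z)$ with $|z|\le y/7$. Fix $\gamma$ so small that $\gamma^{-1}+C\le(\gamma^{-2}-C)/7$. Then $Y^*-R_i$ is such a combination, and we can arrange $Y_i=Y^*$.

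If $i\in S$, put $\theta_\pm=(1\pm v_i^*)/2\ge0$ and
\[
(d,d')=\theta_+(Z_i-Z_{j_+})+\theta_-(Z_i-Z_{j_-}).
\]
Then $d\ge0.4$ and $|d'|\le2\delta$. Take $c_{ij_\pm}=\theta_\pm(\bar y-x_i)/d$. The first coordinate of $Y_i$ is then $\bar y$, and the second has modulus at most $1+\delta+5\delta\bar y\le7$. Thus $Y_i\in\Sigma$.

Do the same on the negative side. We obtain an admissible graph in which the inner and outer nodes have exactly their reference accelerations. Any prescribed set of middle nodes accelerates towards zero at rate at least one, and the other middle nodes have zero acceleration.

Let $a$ agree with $a^*$ on the inner and outer nodes, and give each middle node an acceleration towards zero in $[0,1]$. For any $\pi\in\mathbb R^n$, the prescribed set can be chosen so that $\pi_i(F_i^G(Z)-a_i)\ge0$ for all $i$. By separation, $a\in\mathcal A(Z)$. Thus (\ref{hull}) holds, and Lemma \ref{track} contradicts universality. This proves (\ref{claim}).

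If $b=0$, letting $\omega\to\infty$ in (\ref{claim}) with $y,r$ fixed gives a contradiction. So $b\ne0$, and we change the time unit to make $|b|=1$. The rescaled law is universal, so (\ref{claim}) applies to it. With $\omega=\gamma$ and $r=\gamma^2$ it gives
\begin{equation}\label{strong}
f(y,z)\le-\gamma^4y\qquad\text{for }y>0,\ |z|\le\gamma^2y .
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound in the whole plane.}

Let $\sigma$ be a large absolute constant, fixed below, and put $c_0=1/(2\sigma)$. Suppose that some $Y^*=(y^*,z^*)$ has $s(Y^*)>0$ and $|f(Y^*)|\le c_0s(Y^*)$. A change of the position unit preserves this inequality, $b$ and (\ref{strong}). So we may assume
\[
s(Y^*)=\sigma,\qquad -\tfrac12\le f(Y^*)\le0 .
\]
The vector $Y^*$ may be almost parallel to $\ker s$. To handle this with a fixed number of nodes, we use an orbit along which $s$ has a very flat maximum.

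Choose $0<\epsilon\le1/4$ with $\epsilon|y^*|\le1$, and put
\[
L=\frac4{\gamma^2},\qquad h(v)=\frac{1+\epsilon(|v|-2)}{\max(|v|,1)}\in[\tfrac13,1)\quad(|v|\le3).
\]
The reference motion coasts from $-L$ to $L$ with velocity $3$. It then turns according to $\dot v=-1/h(v)$ until $v=-3$. The second half of the period is the negative of the first. Along the positive turn,
\[
x=L+\int_{|v|}^3\zeta h(\zeta)\,d\zeta .
\]
Use $\zeta=bv\in[-3,3]$ as the parameter of this turn. Then $s=x+\zeta$ and $ds/d\zeta=1-\zeta h(\zeta)$. This derivative is positive for $\zeta\le1$ and equals $\epsilon(2-\zeta)$ on $[1,3]$. With $\bar s=L+3+\epsilon/2$, we get
\begin{equation}\label{flat}
s=\bar s-\tfrac\epsilon2(\zeta-2)^2,\qquad \frac{dx}{d\zeta}\le-\frac34\qquad(1\le\zeta\le3).
\end{equation}
Everywhere else on the orbit $s\le\bar s-\epsilon/2$. On the rest of the positive turn this follows from monotonicity, and off that turn it follows from $x\le L$ and $|v|\le3$.

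The period and the size of the orbit are bounded by absolute constants, and $|\dot\zeta|\le3$. So there is an even absolute constant $n$ such that, among $n$ copies equally spaced in phase, the positive turn always contains nodes $o,j_+,j_-$ with
\[
|\zeta_o-2|\le0.1,\qquad \zeta_{j_+}\in[2.9,3],\qquad \zeta_{j_-}\in[1,1.1].
\]
Split the period at the times when some node enters or leaves a turn, and steer the turning nodes.

Let $\delta=\epsilon/200$ and $\|Z-Z^*(t)\|\le\delta$. In Lemma \ref{screen}, let the active nodes be those whose reference is on the positive turn with $|\zeta-2|\le1/2$. By (\ref{flat}) and the bound after it, all active $i$ and passive $j$ satisfy
\begin{equation}\label{gaps}
s_o-s_j\ge\frac\epsilon{10},\qquad 0<s_i-s_{j_\pm}\le\epsilon,\qquad \pm(x_i-x_{j_\pm})\ge\frac14 .
\end{equation}

Describe a vector $Y=(y,z)$ by the coordinates $(\epsilon y,s(Y))$. By the first inequality in (\ref{gaps}), both coordinates of every $R_i$ are bounded in modulus by an absolute constant $C'$, independent of $\epsilon$ and $\sigma$. By the other two, the nonnegative combinations of $Z_i-Z_{j_+}$ and $Z_i-Z_{j_-}$ include every $Y$ with $|\epsilon y|\le s(Y)/4$. Fix $\sigma=5C'+4$. Then $Y^*-R_i$ is such a combination, so we can arrange $Y_i=Y^*$ for every active node.

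Do the same on the side $s<0$. This gives an element of $\mathcal A(Z)$ in which each coasting node has zero acceleration and each turning node accelerates towards zero at a rate in $[0,1/2]$.

A turning node $i$ satisfies $|v_i|\le\gamma^2|x_i|$. Take the graph with no edges, pin $p$ at $i$ and all other pins one. By (\ref{strong}) and oddness, $\sign(x_i)f(pZ_i)\to-\infty$ as $p\to\infty$, while the other accelerations stay fixed. Since $\mathcal A(Z)$ is closed and convex, it is invariant under adding nonnegative multiples of $-\sign(x_i)e_i$.

Thus $\mathcal A(Z)$ contains every vector that is zero on the coasting nodes and accelerates each turning node towards zero at rate at least $1/2$. The reference rate is $1/h>1$, so (\ref{hull}) holds. Lemma \ref{track} again contradicts universality. Hence $sf\le-c_0s^2$ where $s>0$, and by oddness everywhere.

It remains to exclude $b=-1$. In that case, one node with pin $p=1/c_0$ has $s=x-v$ and
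\[
\frac12\frac{d}{dt}(x^2+s^2)=x^2-s^2-sf(pZ)\ge x^2\ge0 ,
\]
so no nonzero solution tends to zero. Thus $b=1$, and returning to the original time unit gives (a).

\medskip\noindent\emph{Step 4: sufficiency.}

This is the maximum argument familiar from consensus theory \cite{Mo}. By (\ref{scale}) take $b=1$. With $s_i=x_i+v_i$,
\[
\dot x_i=s_i-x_i,\qquad \dot s_i=s_i-x_i+f(Y_i).
\]
Suppose that $V>0$. If $(1-\lambda)x_i=V$, then $(1-\lambda)\dot x_i\le(1-\lambda)V-V=-\lambda V$. If $s_i=V$, then $s(Y_i)\ge p_is_i\ge V$, and hence
\[
\dot s_i\le\Big(1+\frac1{1-\lambda}-c\Big)V\le-\lambda V .
\]
The negative cases are symmetric, so the upper Dini derivative of $V$ is at most $-\lambda V$. This gives global existence and the stated bound. A suitable $\lambda$ exists whenever $c>2$.
\end{proof}

Multiplying $f$ by a gain multiplies $c$ by the same factor. This gives a necessary and sufficient condition.

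\begin{corollary}\label{iff}
Let $f$ be continuous and odd, and let A1 and A2 hold. Then $\mu f$ is universal for some $\mu>0$ if and only if (\ref{sector}) holds for some $b,c>0$. In that case every $\mu>2/c$ gives exponential tracking, with constants in the maximum norm that do not depend on the team size or the network.
\end{corollary}

The line also determines the best rate.

\begin{corollary}\label{rate}
Let $f$ be universal, with zero line $y+bz=0$. For $0<\lambda<1$ and all large $\mu$, the law $\mu f$ guarantees the exponential rate $\lambda/b$ on every admissible network. For $\lambda>1$, no universal law with this zero line does so. In particular, no continuous odd law gives finite-time tracking on all admissible networks.
\end{corollary}

\begin{proof}
The first assertion is Theorem \ref{main}(b). For the second, take $b=1$, any $\lambda>1$, and one node with a constant pin $p\ge1$ such that $c_0p(\lambda-1)>\lambda^2$. On the ray $v=-\lambda x$, $x>0$, Theorem \ref{main}(a) gives
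\[
\frac d{dt}(v+\lambda x)\ge\big(c_0p(\lambda-1)-\lambda^2\big)x>0 .
\]
A solution from $(1,0)$ has $x(t)\ge e^{-\lambda t}>0$ as long as $v+\lambda x\ge0$. By the display it never reaches the ray, so this lower bound holds for all $t$. Since $\lambda>1$ is arbitrary, no rate above one is guaranteed. Finally, a law giving finite-time tracking on all admissible networks would be universal, and would have such a solution.
\end{proof}

\begin{corollary}\label{none}
Under A2, no bounded law is universal. If $p_i\ge1$ in A1 is weakened to $p_i>0$, no continuous odd law gives global asymptotic tracking on all the resulting networks.
\end{corollary}

\begin{proof}
The first assertion follows from (\ref{sector}). For the second, suppose that $f$ works. Multiplying all weights and pins of an admissible network by $p>0$ shows that $Y\mapsto f(pY)$ is universal for every $p$. All these laws have the same zero line. Theorem \ref{main}(a), evaluated at $Y=(1/p,0)$, gives $|f(1,0)|\ge c_0/(pb^2)$. This fails as $p\to0$.
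\end{proof}

\begin{remark}
The switching claim of \cite{Ge} therefore cannot be recovered by other exponents, by other shaping functions, or by any other continuous odd function of the two summed errors. This contrasts with single integrators \cite{GG}. Unlike the fragility in \cite{TBS}, the obstruction in Theorem \ref{main} involves no small or complex Laplacian eigenvalue: under A1, all eigenvalues of the pinned Laplacian are real and at least one.
\end{remark}

\begin{remark}
In the proof of Theorem \ref{main}(a), the network depends on $f$. Its weights may be large and its dwell time short. The theorem does not exclude a law tuned to a given finite set of graphs. Nor does it cover laws that are discontinuous, have memory, depend on time, couple the joint coordinates, or apply a nonlinearity to each edge separately.
\end{remark}

\section{Examples}

For the law (\ref{ge}), much simpler networks suffice. The examples below are proved analytically. As in \cite{Ge}, the functions $\varphi,\psi$ are continuous and odd, are positive on $(0,\infty)$, and satisfy $\varphi(z)=c_1z+o(z)$ and $\psi(z)=c_2z+o(z)$ at zero, with $c_1,c_2>0$. We take them to act componentwise.

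\begin{theorem}\label{ex}
Consider (\ref{loop}) with the law (\ref{ge}).

(a) For every such $\varphi,\psi$ and every $\alpha_1\in(0,1)$, there is an admissible network of five manipulators, with integer weights and pins, that has a solution bounded away from zero.

(b) For every $\alpha_1\in(0,1)$ there is a finite set of admissible integer graphs on five nodes with the following property. Let $\varphi(z)=c_1z$ and $\psi(z)=c_2z$. For all $c_1,c_2,\tau_d,\Lambda>0$, some network with values in this set and dwell time at least $\tau_d$ has a solution with $\limsup_{t\to\infty}\|x(t)\|\ge\Lambda$.

(c) With more manipulators, (a) and (b) hold with all $w_{ij}\in\{0,1\}$ and all $p_i=1$.
\end{theorem}

\begin{proof}
(a) Since $\alpha_1<\alpha_2$, the position term dominates $f(wy,wz)$ as $w\to0$ when $y\ne0$. Hence $\mathcal K$ contains $\{y<0\}$. It also contains $(0,-1)$. Being an open cone, it contains $\{y\ge0,\ z<-\omega y/4\}$ for some $\omega>0$. In the coordinates $(y,z/\omega)$, the nonzero vectors outside $\mathcal K$ thus lie in a sector of opening $90^\circ+\arctan(1/4)<108^\circ$.

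In these coordinates, place $Z_1^*,\dots,Z_5^*$ in order at the vertices of a regular pentagon centred at zero. The flow of $\ddot x=-\omega^2x$ rotates it rigidly. Suppose that its transfer digraph is not strongly connected at some time. Then the six points split into two nonempty parts with no arc from one of them to the other. Let $S$ be the part without the centre. Any two vectors $Z_i^*-Z_j^*$ with $i\in S$ and $j\notin S$ must make an angle below $108^\circ$. There are three cases.
\begin{itemize}
\item If $S$ contains two nonadjacent vertices, their differences from the centre make the angle $144^\circ$.
\item If $S$ is one vertex, its differences from its two neighbours make the angle $108^\circ$.
\item If $S$ consists of two adjacent vertices, say $1$ and $2$, then $Z_1^*-Z_3^*$ and $Z_2^*-Z_5^*$ make the angle $108^\circ$.
\end{itemize}
Each case is a contradiction. Lemmas \ref{rot} and \ref{track} prove (a).

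(b) Write $\alpha=\alpha_1$. The law satisfies $f_{\rho,\omega}=f$ when $\omega^2=\rho^{\alpha-1}$. So a solution can be enlarged by any factor $\rho$, with all switching times multiplied by $\rho^{(1-\alpha)/2}$. It is therefore enough to obtain some positive dwell time and $\limsup\|x\|>0$.

A change of the time unit reduces the law to $-\mu(\sig(y)^{\alpha_1}+\sig(z)^{\alpha_2})$. Fix $\mu_0>0$ with
\[
8\mu_0^{\alpha_2/2}<\frac{2^\alpha-1}{1+\alpha}.
\]
By the proof of (a) and Lemma \ref{rot}, one finite set of graphs serves all $\mu\ge\mu_0$. Add to it the two graphs with no edges whose pins are all one or all two.

For $\mu<\mu_0$, these two graphs give the classical parametric pumping of an oscillator. Change the time unit again to obtain
\[
\ddot x=-\sig(px)^\alpha-\kappa\sig(p\dot x)^{\alpha_2},\qquad \kappa=\mu^{\alpha_2/2},
\]
and let all five nodes move together. Start at $(1,0)$ with $p=2$, and switch to $p=1$ at $x=0$. In each phase the energy $v^2/2+p^\alpha|x|^{1+\alpha}/(1+\alpha)$ is nonincreasing. Hence $|v|\le2$, and at most $4\kappa$ of energy is lost per unit distance. In the first phase $v<0$ after the start, and
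\[
\frac{v^2}2\ge\Big(\frac{2^\alpha}{1+\alpha}-4\kappa\Big)(1-x),
\]
so $x=0$ is reached in finite time. In the second phase,
\[
\frac{v^2}2\ge\frac{2^\alpha-1}{1+\alpha}-8\kappa>0\qquad\text{while }|x|\le1 .
\]
Beyond $x=-1$ the deceleration is at least one, so the node comes to rest at some $x<-1$. By oddness and scaling, the two phases can be repeated with growing amplitudes and durations. This proves (b).

(c) We use an equitable partition \cite{GR}. Let the integer $N$ be at least every weight and pin in the finite set. Replace node $i$ by two classes $i^+$ and $i^-$, each a copy of $\mathbb Z_N$, and add one further class $O=\mathbb Z_N$. To join two classes with degree $w$, connect $a$ in one to $a'$ in the other when $(a+a')\bmod N<w$.

For each graph, join $i^+$ to $j^+$ and $i^-$ to $j^-$ with degree $w_{ij}$. Join both $i^+$ and $i^-$ to $O$ with degree $p_i-1$, and give every node pin one. Assign the state $\pm Z_i(t)$ to the class $i^\pm$ and the state zero to $O$. The summed errors are then $\pm Y_i$ on $i^\pm$ and zero on $O$. Since $f$ is odd, this is a solution on the new network.
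\end{proof}

\begin{remark}
Part (b) includes the law simulated in \cite{Ge}, which has $\alpha_1=0.2$ and $c_1=c_2=100$. Theorem \ref{ex} contradicts Corollary~2 of that paper, but not its result for a fixed graph. The scaling used in (b) also underlies the state-dependent dwell times of \cite{LPE}.
\end{remark}

\begin{remark}
Universal laws need not be linear. With $s=y+z$, the law $-3s-\sig(s)^{1/2}$ is universal by Theorem \ref{main}(b). Despite its fractional power, it cannot guarantee a rate above one. The law $-\mu\tanh(s)$ has the same zero line but is not universal for any $\mu$.
\end{remark}

\section{Conclusion}

For manipulators that know the leader's acceleration and are all pinned with weight at least one, we have classified, up to gain, the continuous odd laws of the summed errors that track a formation on all switching undirected networks. They are the sector laws around a line $y+bz=0$ with $b>0$, and the supremum of their guaranteed exponential rates is $1/b$. None of them is bounded, and none converges in finite time on all these networks. The constant $c_0$ has not been optimized. The exact gain threshold of a given sector law, and the corresponding classification for unweighted graphs, are not determined here.

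\begin{thebibliography}{99}

\bibitem{WX} L. Wang, F. Xiao, Finite-time consensus problems for networks of dynamic agents, IEEE Trans. Autom. Control 55 (4) (2010) 950--955.

\bibitem{GG} D. G\'omez-Guti\'errez, C.R. V\'azquez, S. \v{C}elikovsk\'y, J.D. S\'anchez-Torres, J. Ruiz-Le\'on, On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs, Int. J. Control, DOI: 10.1080/00207179.2018.1543896; arXiv:1811.00111.

\bibitem{BB} S.P. Bhat, D.S. Bernstein, Geometric homogeneity with applications to finite-time stability, Math. Control Signals Syst. 17 (2005) 101--127.

\bibitem{WH} X. Wang, Y. Hong, Finite-time consensus for multi-agent networks with second-order agent dynamics, Proc. 17th IFAC World Congress, 2008.

\bibitem{Ge} M.-F. Ge, Z.-H. Guan, C. Yang, T. Li, Y.-W. Wang, Time-varying formation tracking of multiple manipulators via distributed finite-time control, Neurocomputing 202 (2016) 20--26; arXiv:1607.07535.

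\bibitem{HGCH} Y. Hong, L. Gao, D. Cheng, J. Hu, Lyapunov-based approach to multiagent systems with switching jointly connected interconnection, IEEE Trans. Autom. Control 52 (5) (2007) 943--948.

\bibitem{GZC} L. Gao, J. Zhang, W. Chen, Second-order consensus for multiagent systems under directed and switching topologies, Math. Probl. Eng. (2012) 273140.

\bibitem{SZ} F.-L. Sun, W. Zhu, Finite-time consensus for leader-following multi-agent systems over switching network topologies, Chin. Phys. B 22 (11) (2013) 110204.

\bibitem{AL} R. Aldana-L\'opez, Abstract homogeneous chains: a Lyapunov framework for high-order sliding modes in multi-agent systems, arXiv:2609.12250 (2026).

\bibitem{LPE} M. Labbadi, A. Polyakov, D. Efimov, Accelerated stabilization of switched linear MIMO systems using generalized homogeneity, arXiv:2602.08903 (2026).

\bibitem{TBS} E. Tegling, B. Bamieh, H. Sandberg, Scale fragilities in localized consensus dynamics, arXiv:2203.11708 (2022).

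\bibitem{KS} N.N. Krasovskii, A.I. Subbotin, Game-Theoretical Control Problems, Springer, 1988.

\bibitem{Mo} L. Moreau, Stability of continuous-time distributed consensus algorithms, Proc. 43rd IEEE Conference on Decision and Control, 2004.

\bibitem{GR} C. Godsil, G. Royle, Algebraic Graph Theory, Springer, 2001.

\end{thebibliography}
\end{document}
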